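# Linear Exact Repair of Almost All MDS Array Codes of Fixed Length: Rank Profiles and the Johnson Radius

Claude

*Autonomous unpublished manuscript*

## Abstract

The repair bandwidth of MDS array codes is usually studied for the best code with given parameters, or for particular structured codes. We ask how well a uniformly random $(n,k,\ell)$ MDS array code over $\mathbb F_q$ can be repaired by a linear scheme, with $n$ and $k$ fixed.

Suppose that one node fails and that helper $j$, among $d>k$ helpers, sends $\ell-a_j$ symbols. We show that two conditions govern which profiles $(a_j)$ are achievable: the Singleton-type constraints obeyed by every code, and the quadratic inequality $\sum_j a_j^2\le(d-k)\ell^2$. For fixed $\ell$ and $q\to\infty$, they decide, for almost all codes, every profile at which the quadratic inequality is not an equality. Over any fixed field, they decide all profiles away from the boundary as $\ell\to\infty$.

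If $k\ge3$ and $(k,d)\ne(3,4)$, then over every finite field the optimal bandwidth concentrates, as $\ell\to\infty$, on two consecutive integers near $(d-\sqrt{d(d-k)})\,\ell$. We also prove the corresponding formula for $2\le h\le k-2$ failures.

## 1 Introduction

An $(n,k,\ell)$ MDS array code over $\mathbb F_q$ stores $\ell$ symbols on each of $n$ nodes, so that any $k$ nodes determine all $k\ell$ data symbols. A lost node can always be rebuilt by downloading $k\ell$ symbols. With $d$ helpers, the cut-set bound [DGW+10] requires only $d\ell/(d-k+1)$, and carefully designed codes attain it.

For fixed $\ell$ and $q$, stronger lower bounds were proved by Guruswami and Wootters [GW16] for scalar codes, and by Liu and Wu [LW26] and Wu [Wu26a] for array codes. Wu [Wu26b] determined the optimal worst-node bandwidth when $n-k=\ell=2$. Zhang, Li, and Hu [ZLH26] organized such bounds around the *rank profile* of a repair scheme, which lists the amount sent by each helper. They attach two mixed-alphabet codes to a scheme, the null-space code and the row-space code. The Singleton, Hamming, Plotkin, Griesmer, and Delsarte bounds for these codes then constrain the profile.

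Those constraints are necessary conditions, and they hold for every storage code. In classical coding theory, such bounds are complemented by the analysis of a random code. We have not found the corresponding question for repair in the literature.

**Question.** Which rank profiles does a typical MDS array code admit, and what is its optimal linear repair bandwidth?

It is not clear in advance that a code with no designed structure permits any saving over $k\ell$. On the other hand, codes with random *diagonal* blocks over a large field approach the cut-set bound [CJM+13]. We show that, apart from small parameters, the answer for large $\ell$ lies strictly between these two values.

### 1.1 Our contributions

Throughout, $n$ is fixed, repair is linear over $\mathbb F_q$, and the code is uniform among all $(n,k,\ell)$ MDS array codes over $\mathbb F_q$. There are $h$ failed nodes and $d>k$ helpers. We put $r=h+d-k$, and helper $j$ sends at most $\ell-a_j$ symbols.

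**Result 1: rank profiles for one failure.** Let $h=1$ and consider the conditions

$$
\sum_{j\in S}a_j\le(r-1)\ell\quad\text{for every set } S \text{ of } r \text{ helpers},
\qquad\qquad
\sum_j a_j^2\le(r-1)\ell^2 .
$$

The first is the Singleton-type constraint of [ZLH26]. For fixed $\ell$, all but an $O(1/q)$ fraction of codes have the following property: a profile with $\sum_j a_j^2\ne(r-1)\ell^2$ is achievable if and only if it satisfies both conditions. Over any field, including $\mathbb F_2$, the description holds as $\ell\to\infty$ with a margin of $O(\sqrt{\ell\log\ell})$ in the first condition and $O(\log\ell)$ in the second. See Theorem 8 and Corollary 9.

**Result 2: optimal bandwidth.** Suppose that $k\ge h+2$ and $(h,k,d)\ne(1,3,4)$, and let

$$
\tau=\frac{(h+1)d-\sqrt{(h+1)^2d^2-4hkd}}{2}.
$$

For large $\ell$ and every $q$, with probability $1-q^{-\Omega(\ell)}$, the optimal bandwidth for every set of $h$ failures and $d$ helpers is $\lceil\tau\ell-\frac12\rceil$ or $\lceil\tau\ell+\frac12\rceil$ (Theorem 13). For one failure,

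$$
\tau=d-\sqrt{d(d-k)} .
$$

This is the Johnson radius for length $d$ and distance $k$, which are the length and guaranteed distance of the row-space code.

**Result 3: one code for all these profiles.** For any $n,k,\ell$, some MDS array code over a suitable finite field achieves every profile satisfying the two conditions of Result 1, for every node and every helper set (Theorem 10). For example, there is a $(14,10,2)$ code in which every node is repaired with $14$ symbols. The LESS code [CLL+26], used as the benchmark in [ZLH26], needs $15$. Our codes are not explicit.

The quadratic inequality is a count of variables and equations. Such counts are familiar from the feasibility theory of interference alignment [BCT14], and ours is the Euler form of a star-shaped quiver. Over algebraically closed fields, Schofield [Sch92] and Crawley-Boevey [CB96] characterize the dimension vectors of subrepresentations of a general quiver representation by a recursion. The closest result to ours is due to Reineke [Rei22]. He reduces the recursion to one quadratic inequality for imaginary roots of generalized Kronecker quivers, and shows that this fails for other quivers.

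Those results do not supply solutions over the field in which the data is stored. Our contribution is a closed-form answer for repair, together with exact thresholds over $\mathbb F_q$ itself. The proofs use no quiver theory.

### 1.2 Technical overview

We count repair schemes for a random parity-check matrix. For a given profile, the expected number has order $q^\Delta$, where $\Delta$ is the slack in the quadratic inequality. This gives the converse.

For achievability we use the second moment method. Rare codes with very many overlapping schemes can dominate the second moment, so we truncate it using the two auxiliary codes. Conditioned on one scheme being present, these codes are given by uniformly random matrices. A second scheme that overlaps the first forces rank defects in both, and this excludes many kinds of overlap.

A deterministic inequality remains for the other overlaps. For one failure it follows from a sum-of-squares identity and the minimum distance of the null-space code. For several failures it follows from Chebyshev's sum inequality.

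### 1.3 Organization

Section 2 sets up the model and the random ensemble. Section 3 proves the converse and reduces achievability to overlap inequalities. Section 4 proves those inequalities. Section 5 determines the bandwidth and gives examples, and Section 6 concludes.

## 2 Preliminaries

Fix $1\le h\le k<d\le n-h$ and put

$$
r=h+d-k,\qquad m=h\ell,\qquad m'=(r-h)\ell .
$$

The letters $C,c$ denote positive constants that may change from line to line. They depend only on $n$ unless stated otherwise. We write $x^+=\max\{x,0\}$ and $a(S)=\sum_{j\in S}a_j$.

Let $\mathcal C$ be an $\mathbb F_q$-linear $(n,k,\ell)$ MDS array code. Fix a failure set $\mathcal H$ of size $h$ and a disjoint helper set $\mathcal D$ of size $d$. Puncturing $\mathcal C$ to $\mathcal H\cup\mathcal D$ gives an MDS code. Its parity-check matrix $H$ consists of blocks $H_j\in\mathbb F_q^{r\ell\times\ell}$, any $r$ of which form an invertible matrix. We call such a matrix MDS, and write $H_S$ for the concatenation of the blocks indexed by $S$.

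As in [ZLH26, Section 2], a linear repair scheme is an $m\times r\ell$ matrix $M$ with $MH_{\mathcal H}$ invertible. Helper $j$ sends $\operatorname{rank}(MH_j)$ symbols. We allow a helper to send nothing.

**Definition 1 (Achievable profile).** A *profile* is a vector $\mathbf a\in\{0,\dots,\ell\}^{\mathcal D}$, and we set $b_j=\ell-a_j$. It is *achievable* if some repair scheme has $\operatorname{rank}(MH_j)\le b_j$ for all $j\in\mathcal D$. It is *balanced* if its entries differ by at most one. Its *Singleton slack* and *quadratic slack* are

$$
\sigma=m'-\max_{|S|=r}a(S),
\qquad
\Delta=mm'-\sum_{j\in\mathcal D}a_j(a_j+m-\ell).
$$

The optimal bandwidth $\beta(\mathcal C,\mathcal H,\mathcal D)$ is the least value of $b(\mathcal D)$ over achievable profiles.

For $h=1$ we have $\Delta=(r-1)\ell^2-\sum_j a_j^2$. We use three standard estimates.

- **(E1)** The number $\binom Ne_q$ of $e$-dimensional subspaces of $\mathbb F_q^N$ lies between $q^{e(N-e)}$ and $4q^{e(N-e)}$.
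- **(E2)** Two independent uniform $e$-dimensional subspaces of $\mathbb F_q^N$ meet in dimension exactly $t$ with probability at most $16q^{-t(N-2e+t)}$.
- **(E3)** For $0\le\rho\le y$, a uniform $x\times y$ matrix has rank at most $\rho$ with probability at most $4q^{-(x-\rho)^+(y-\rho)}$.

We first show that conditioning on the MDS property costs only a constant factor. This needs an argument over small fields, where MDS codes are not dense as $\ell\to\infty$ [GHRW22]. We use the moment method for coranks; see, for example, [Woo19].

**Lemma 1 (Density of MDS matrices).** *Let $1\le s<n$. Let $\pi(q,\ell)$ be the probability that a uniform $s\ell\times n\ell$ matrix $G$ has $G_S$ invertible for every set $S$ of $s$ blocks. For fixed $q$,*

$$
\lim_{\ell\to\infty}\pi(q,\ell)=\prod_{i\ge1}(1-q^{-i})^{\binom ns}.
$$

*Moreover, $\pi(q,\ell)\ge c$ whenever $\pi(q,\ell)>0$.*

*Proof.* Let $\kappa_S=\dim\ker G_S$, and fix integers $e_S\ge0$. Consider tuples $(v_\alpha)$ that contain, for each $S$, a list of $e_S$ independent vectors supported on $S$. Write $S_\alpha$ for the set assigned to $v_\alpha$. A tuple of rank $w$ lies in $\ker G$ with probability $q^{-s\ell w}$. Hence the linearly independent tuples contribute $1-o(1)$ to the expected number of tuples in $\ker G$.

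Group the dependent tuples by their space of linear relations. The number of groups is bounded as $\ell\to\infty$. In one group, choose $w$ indices whose vectors form a basis, and express another vector as $v_\gamma=\sum c_\alpha v_\alpha$. Some $\alpha$ with $c_\alpha\ne0$ has $S_\alpha\ne S_\gamma$. For $j\in S_\alpha\setminus S_\gamma$, the vanishing of block $j$ of $v_\gamma$ determines block $j$ of $v_\alpha$ from the other basis vectors. The group therefore has at most $q^{s\ell w-\ell}$ members and contributes at most $q^{-\ell}$.

Put $F_e(\kappa)=q^{\binom e2}\binom\kappa e_q$. Dividing the count by the number of ordered bases gives

$$
\mathbb E\prod_S F_{e_S}(\kappa_S)\longrightarrow\prod_S\phi_{e_S},
\qquad
\phi_e=\frac{q^{\binom e2}}{|\mathrm{GL}_e(\mathbb F_q)|}=\prod_{i=1}^e\frac1{q^i-1}.
$$

Let $f_T=\sum_{e\le T}(-1)^eF_e$. Then $f_T(0)=1$. For $\kappa\ge1$, the $q$-Pascal identity gives $f_T(\kappa)=(-1)^Tq^{\binom{T+1}2}\binom{\kappa-1}T_q$. Thus $|f_T(\kappa)-\mathbf 1_{\kappa=0}|\le F_{T+1}(\kappa)$, and

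$$
\Big|\prod_S f_T(\kappa_S)-\prod_S\mathbf 1_{\kappa_S=0}\Big|
\le\sum_S F_{T+1}(\kappa_S)\prod_{S'\ne S}\sum_{e\le T}F_e(\kappa_{S'}).
$$

Take expectations, let $\ell\to\infty$, and then let $T\to\infty$. Since $\sum_e\phi_e<\infty$, the error tends to zero. The limit follows from Euler's identity $\sum_e(-1)^e\phi_e=\prod_{i\ge1}(1-q^{-i})$.

A uniform square matrix is singular with probability at most $1/(q-1)$, so $\pi\ge1/2$ when $q>2\binom ns$. For each of the finitely many remaining $q$, the limit is positive. This proves the last assertion. ∎

From now on, assume that an $(n,k,\ell)$ MDS array code over $\mathbb F_q$ exists. We write $\Pr_{\mathcal C}$ for the uniform distribution on these codes. We write $\Pr_H$ for the distribution in which the blocks $H_j$, $j\in\mathcal H\cup\mathcal D$, are independent and uniform. Achievability is defined for any such $H$, whether or not it is MDS.

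**Lemma 2 (Transfer).** *For every property $\mathcal P$ of the punctured code,*

$$
\Pr\nolimits_{\mathcal C}[\mathcal P]\le C\,\Pr\nolimits_H[H\text{ is MDS and }\ker H\text{ has }\mathcal P].
$$

*Proof.* Let $f$ be the fraction of $(h+d,k,\ell)$ MDS codes with property $\mathcal P$. A uniform generator matrix, conditioned on generating an MDS code, generates a uniform one. Its restriction to $\mathcal H\cup\mathcal D$ generates the punctured code, so Lemma 1 gives $\Pr_{\mathcal C}[\mathcal P]\le Cf$. Also $f=\Pr_H[\ker H\text{ has }\mathcal P\mid H\text{ is MDS}]$, and we apply Lemma 1 again. ∎

## 3 Reduction to Overlap Inequalities

Fix a profile $\mathbf a$ throughout this section.

### 3.1 Aligned candidates

**Definition 2 (Candidate).** A *candidate* consists of an $m$-dimensional space $U\subseteq\mathbb F_q^{1\times r\ell}$ and an $a_j$-dimensional space $\mathbb A_j\subseteq\mathbb F_q^\ell$ for each $j\in\mathcal D$. It is *aligned* if $UH_j\mathbb A_j=0$ for all $j$. An aligned candidate is *valid* if $v\mapsto vH_{\mathcal H}$ is injective on $U$.

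The profile is achievable exactly when a valid candidate exists: take $U=\operatorname{row}(M)$ and $\mathbb A_j\subseteq\ker(MH_j)$. Each candidate is aligned with probability $q^{-m\,a(\mathcal D)}$. By (E1), the number of candidates has order $q^{mm'+\sum_j a_jb_j}$. The expected number $\mu$ of aligned candidates therefore satisfies

$$
q^\Delta\le\mu\le Cq^\Delta. \tag{1}
$$

**Theorem 3 (Necessary conditions).** *If $\sigma<0$, then no MDS array code achieves $\mathbf a$. In all cases, $\Pr_{\mathcal C}[\mathbf a\text{ is achievable}]\le Cq^\Delta$.*

*Proof.* The first statement is the Singleton-type constraint of [ZLH26]. For $|S|=r$, the invertible matrix $H_S$ maps $\bigoplus_{j\in S}\mathbb A_j$ into $\ker M$, which has dimension $m'$. The second statement follows from (1), Markov's inequality, and Lemma 2. ∎

### 3.2 Overlaps and the auxiliary codes

The *type* of an ordered pair of candidates is $(t,\mathbf z)$, where

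$$
t=\dim(U\cap U'),\qquad z_j=\dim(\mathbb A_j\cap\mathbb A_j').
$$

There are at most $C\ell^{d+1}$ types. For each type, put

$$
u=m-t,\qquad t'=m'-u,\qquad g_j=a_j-z_j,\qquad \rho_j=b_j-g_j,\qquad x_j=t-\rho_j .
$$

Here $t'$ is the codimension of $U+U'$, and $\rho_j$ is the codimension of $\mathbb A_j+\mathbb A_j'$. All these integers are nonnegative, except possibly $x_j$. Define

$$
\Theta=tt'-\sum_jx_jz_j,\qquad
\Psi_B=tu-\sum_jx_j^+g_j,\qquad
\Psi_A=t'u-\sum_jz_j(u-g_j)^+ .
$$

**Lemma 4 (Pairs of a given type).** *The expected number of pairs of aligned candidates of a given type is at most $C\mu^2q^{-\Theta}$.*

*Proof.* The spaces $U\otimes\mathbb A_j$ and $U'\otimes\mathbb A_j'$ meet in dimension $tz_j$. So aligning both candidates imposes exactly

$$
2ma_j-tz_j \tag{2}
$$

independent linear conditions on $H_j$. By (E2), the fraction of pairs of the given type is at most $Cq^{-tt'-\sum_jz_j\rho_j}$. Multiplying these estimates proves the claim. ∎

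Now assume $\sigma\ge0$, and fix an integer $\eta$ with $0\le\eta\le\sigma$. Call a type *admissible* if

$$
\Psi_B\ge-\eta,\qquad \Psi_A\ge-\eta,\qquad z(S)\le t'\ \text{ for all } |S|=r. \tag{3}
$$

**Lemma 5 (Inadmissible overlaps are rare).** *Condition on a fixed candidate being aligned. The probability that it forms a pair of inadmissible type with some aligned candidate is at most $C\ell^{d+1}q^{-1-\eta}$.*

*Proof.* In bases adapted to $U$ and $\mathbb A_j$,

$$
H_j=\begin{pmatrix}0&B_j\\A_j&*\end{pmatrix},
\qquad B_j\in\mathbb F_q^{m\times b_j},\quad A_j\in\mathbb F_q^{m'\times a_j},
$$

and all $A_j,B_j$ are independent and uniform. When $\mathbb A_j=\ker(MH_j)$, the blocks $B_j$ generate the row-space code of [ZLH26], and the blocks $A_j$ form a parity-check matrix of the null-space code.

Suppose that there is an aligned partner of type $(t,\mathbf z)$. The restriction of $B_j$ to the $t$-dimensional space $U\cap U'$ annihilates $(\mathbb A_j+\mathbb A_j')/\mathbb A_j$, so it has rank at most $\rho_j$. Take a union bound over $t$-dimensional subspaces of $U$. By (E1) and (E3), the probability of such a partner is at most $Cq^{\Psi_B}$.

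Similarly, the restriction of $A_j$ to the $u$-dimensional space $(U+U')/U$ annihilates $\mathbb A_j\cap\mathbb A_j'$, so it has rank at most $g_j$. This gives the bound $Cq^{\Psi_A}$. Summing over types handles the first two conditions in (3).

Finally, by (E3), every matrix $A_S$ with $|S|=r$ has full column rank, except with probability $Cq^{-1-\sigma}$. In that case $H_S$ maps $\bigoplus_{j\in S}(\mathbb A_j\cap\mathbb A_j')$ injectively into $(U+U')^\perp$ for every aligned partner. Hence $z(S)\le t'$. ∎

### 3.3 The second moment

Let $J\subseteq\mathcal D$ consist of $r-h$ helpers with the largest values of $a_j$. Let $\mathcal E$ be the event that $H_{\mathcal H\cup J}$ is invertible, so that $\Pr_H[\mathcal E]\ge1/4$.

**Definition 3 (Critical type).** A type is *critical* if it is admissible, $t\ge1$, $u\ge1$, and $z_i\ge1$ for some $i\in\mathcal D\setminus J$.

**Proposition 6 (Overlap reduction).** *Let $\varepsilon=\ell^{d+1}q^{-1-\eta}$, and let $\Sigma$ be the sum of $q^{-\Theta}$ over all critical types. Then*

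$$
\Pr\nolimits_H[\mathbf a\text{ is achievable}\mid\mathcal E]\ge\frac{1-C\varepsilon}{1+C(q^{-\Delta}+\Sigma)}. \tag{4}
$$

*In particular, if every critical type has $\Theta>\eta$, then*

$$
\Pr\nolimits_{\mathcal C}[\mathbf a\text{ is not achievable}]\le C(q^{-\Delta}+\varepsilon). \tag{5}
$$

*Proof.* Fix an invertible value of $H_{\mathcal H\cup J}$. Let $\nu$ count the candidates that satisfy the validity and alignment conditions at $\mathcal H\cup J$. After a change of basis, $H_{\mathcal H\cup J}$ is the identity. These candidates then have $U=\operatorname{row}[\,I_m\mid M_j,\ j\in J\,]$ with $M_j\mathbb A_j=0$. Thus

$$
\nu=q^{m\,b(J)}\prod_{j\in\mathcal D}\binom{\ell}{a_j}_q ,
$$

whatever value was fixed. Each of them is valid with probability $P_0=q^{-m\,a(\mathcal D\setminus J)}$. The conditional expected number of valid candidates is therefore $\mu_0=\nu P_0\ge q^\Delta$, and $\mu\le C\mu_0$ by (1).

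Let $N$ count the valid candidates that have no aligned partner of inadmissible type. By Lemma 5,

$$
\mathbb E[N\mid\mathcal E]\ge(1-C\varepsilon)\mu_0 .
$$

Every pair counted by $N^2$ has admissible type and belongs to one of three classes.

First, suppose that $t=0$, or that $z_j=0$ for all $j\notin J$. By (2), both candidates are aligned outside $J$ with probability exactly $P_0^2$. These pairs contribute at most $\nu^2P_0^2=\mu_0^2$.

Second, suppose that $u=0$. Then $\Theta=\Delta+\sum_jg_j(g_j+m-\ell)\ge\Delta+\sum_jg_j^2$. By Lemma 4, summed over $(g_j)$, these pairs contribute at most $C\mu_0^2q^{-\Delta}$.

All remaining pairs have critical type, and they contribute at most $C\mu_0^2\Sigma$.

Now (4) follows from $\Pr[N>0\mid\mathcal E]\ge\mathbb E[N\mid\mathcal E]^2/\mathbb E[N^2\mid\mathcal E]$. If every critical type has $\Theta>\eta$, then $\Sigma\le C\varepsilon$ because $\Theta$ is an integer. Every MDS matrix satisfies $\mathcal E$, so Lemma 2 gives (5). ∎

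## 4 Achievable Profiles

### 4.1 One failure

In this subsection $h=1$. The definitions give

$$
t+u=\ell,\qquad t'=t+(r-2)\ell,\qquad x_j+z_j=2a_j-u,\qquad g_j=x_j+u-a_j .
$$

**Lemma 7 (Overlap inequality for one failure).** *Suppose that $\sigma\ge0$ and $\Delta\ge0$, and let $\eta=\lfloor\sigma^2/(25r^2\ell)\rfloor$. Every critical type has $\Theta\ge0$. Unless $\sigma=\Delta=0$, every critical type has $\Theta>\eta$.*

*Proof.* Since $\sigma\le r\ell$, we have $\eta\le\sigma/(25r)$. Consider a critical type with $\Theta\le\eta$. We must show that $\sigma=\Delta=\Theta=0$. Put $y_j=x_j^+\in[0,t]$ and $Y=\sum_jy_j$.

*Case 1: $Y\ge rt$.* Let $\tilde z_j=2a_j-u-y_j$. Then $\tilde z_j\le z_j$, with equality when $y_j>0$. Set

$$
\Theta_0=tt'-\sum_jy_j\tilde z_j\le\Theta,
\qquad
V=\Big\|\mathbf y-\frac t\ell\,\mathbf a\Big\|^2 .
$$

Expanding the definitions gives

$$
\begin{aligned}
\Theta_0&=tt'-2\,\mathbf a\cdot\mathbf y+\|\mathbf y\|^2+uY,\\
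\Psi_B&=tu+\mathbf a\cdot\mathbf y-\|\mathbf y\|^2-uY,\\
V+\frac{t^2}{\ell^2}\Delta&=\|\mathbf y\|^2-\frac{2t}{\ell}\,\mathbf a\cdot\mathbf y+(r-1)t^2 .
\end{aligned}
$$

Comparing coefficients, we obtain the identity

$$
\frac{t-u}{\ell}\,\Theta_0=V+\frac{t^2}{\ell^2}\Delta+\frac{2u}{\ell}\Psi_B+u(Y-rt). \tag{6}
$$

Let $s=t'-\max_{|S|=r}\tilde z(S)$, which is nonnegative by (3). The vector $r\mathbf y/Y$ has entries in $[0,1]$ and sum $r$. It is therefore a convex combination of indicator vectors of $r$-sets, and $\sum_jy_j\tilde z_j\le(Y/r)(t'-s)$. Since $Y/r\ge t$, this gives

$$
Y-rt\ge\frac r{t'}(ts-\Theta_0).
$$

Substituting in (6), and using $\Psi_B\ge-\eta$, yields

$$
\lambda\Theta_0+2\eta\ \ge\ V+\frac{t^2}{\ell^2}\Delta+\frac{rtu}{t'}\,s,
\qquad
\lambda=\frac{t-u}{\ell}+\frac{ru}{t'} . \tag{7}
$$

Because $1\le t'<r\ell$, we have $0<\lambda\le r\ell/t'$. The left side of (7) is thus at most $3r\ell\eta/t'$. As $tu\ge\ell/2$, it follows that

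$$
V\le3r\ell\eta,\qquad s\le6\eta .
$$

On the other hand, $\tilde z_j=(1+u/\ell)a_j-u-(y_j-ta_j/\ell)$. For $|S|=r$, the Cauchy–Schwarz inequality gives

$$
\tilde z(S)\le\Big(1+\frac u\ell\Big)\big((r-1)\ell-\sigma\big)-ru+\sqrt{rV}\le t'-\sigma+\sqrt{rV}.
$$

Therefore

$$
\sigma\le s+\sqrt{rV}\le6\eta+r\sqrt{3\ell\eta}\le\sigma/2 .
$$

So $\sigma=\eta=0$. Now (7) and $\Theta_0\le\Theta\le0$ force $\Delta=\Theta=0$.

*Case 2: $Y\le rt-1$.* We show that this case is impossible. Let $K$ index $r-1$ largest entries of $\mathbf z$, and let $z_*$ be the largest remaining entry. Put $R=t'-z(K)$, so that $R\ge z_*$ by (3). We have

$$
\sum_jy_jz_j\le(rt-1)z_*+\sum_{j\in K}y_j(z_j-z_*).
$$

Using $tt'=tR+t\,z(K)$ and $t(R-z_*)+z_*\ge R$, we obtain

$$
\eta\ \ge\ \Theta\ \ge\ R+\sum_{j\in K}(t-y_j)(z_j-z_*)+\sum_{j\in\mathcal D}(y_j-x_j)z_j . \tag{8}
$$

Every term on the right is nonnegative. Choose $i\notin J$ with $z_i\ge1$. The definitions of $\sigma$ and $J$ give

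$$
\sigma\le b(J)-a_i,\qquad b(J)\le b(K),\qquad b(J)\le(r-1)b_i . \tag{9}
$$

Suppose first that $z_j=0$ for some $j\in K$. Then $\mathbf z$ has at most $r-2$ nonzero entries, one of which is $z_i$. Hence $\eta\ge R\ge t+\ell-z_i>b_i$. By (9), $\sigma<(r-1)\eta$, contradicting $\eta\le\sigma/(25r)$.

Thus $z_j\ge1$ for all $j\in K$, and (8) gives $y_j-x_j\le\eta$ for $j\in K\cup\{i\}$. Moreover, $t-y_j\le2\eta$ for every $j\in K$. If $z_j>z_*$, this follows from (8). If $z_j=z_*$, then $t'\le R+z_*+(r-2)\ell$, so $t\le2R\le2\eta$.

It follows that $\rho_j=t-x_j\le3\eta$ for $j\in K$. Since $2b_j=\ell-z_j+\rho_j$,

$$
2b(K)=u+R+\rho(K)\le u+(3r-2)\eta,
\qquad
2a_i=u+x_i+z_i\ge u-\eta+1 .
$$

By (9), $2\sigma<(3r-1)\eta$, which is again a contradiction. ∎

**Theorem 8 (Sufficient conditions for one failure).** *Let $h=1$. For every $q$, every $\ell$, and every profile with $\sigma\ge0$ and $\Delta\ge1$,*

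$$
\Pr\nolimits_{\mathcal C}[\mathbf a\text{ is not achievable}]
\le C\Big(q^{-\Delta}+\ell^{d+1}q^{-1-\lfloor\sigma^2/(25r^2\ell)\rfloor}\Big).
$$

*Proof.* Combine Lemma 7 with (5). ∎

**Corollary 9 (Profiles of almost all codes).** *Each statement below holds simultaneously for all single failures and all helper sets of size greater than $k$.*

1. *For fixed $\ell$, with probability $1-O_{n,\ell}(1/q)$, a profile with $\Delta\ne0$ is achievable if and only if $\sigma\ge0$ and $\Delta>0$.*
2. *There is $C_0=C_0(n)$ such that, for every $q$ and $\ell\ge2$, the following holds with probability at least $1-1/\ell$. Every profile with $\sigma\ge C_0\sqrt{\ell\log\ell}$ and $\Delta\ge C_0\log\ell$ is achievable. No profile with $\sigma<0$ or $\Delta\le-C_0\log\ell$ is achievable.*

*Proof.* There are at most $C\ell^n$ choices of failed node, helper set, and profile. Apply Theorems 3 and 8 and take a union bound. ∎

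When $\Delta=0$, solutions may exist only over an extension field. For example, the case $\ell=2$, $k=3$, $\mathbf a=(1,1,1,1)$ asks for a line meeting four given lines in projective $3$-space. This leads to a quadratic equation that need not have a root in $\mathbb F_q$; see [RT12]. If we may choose the field, the boundary is achievable too.

**Theorem 10 (One code for all profiles).** *For all $n>k+1$, all $\ell$, and every prime $p$, there is an $(n,k,\ell)$ MDS array code over some finite field of characteristic $p$ with the following property. For every single failure and every helper set of size greater than $k$, every profile with $\sigma\ge0$ and $\Delta\ge0$ is achievable.*

*Proof.* Fix one repair instance and one such profile. Lemma 7 gives $\Sigma\le C\ell^{d+1}$. As $q\to\infty$, a uniform generator or parity-check matrix is MDS with probability tending to one. Hence, by (4), the fraction of $k\ell\times n\ell$ matrices over $\mathbb F_q$ that generate an MDS code achieving the profile stays bounded away from zero.

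Let $\mathcal X$ be the set of matrices with this property over $\overline{\mathbb F}_p$. It is constructible by Chevalley's theorem. By the Schwartz–Zippel lemma and the preceding estimate, it lies in no hypersurface. It therefore contains a nonempty Zariski-open set.

Intersect these open sets over the finitely many instances and profiles, and choose a matrix in the intersection. Its entries, and those of the finitely many repair schemes, lie in a finite field. ∎

### 4.2 Several failures

For general $h$ we treat balanced profiles, which suffice to determine the bandwidth. The comparison of dimension ratios below is in the spirit of [Rei22].

**Lemma 11 (Overlap inequality for balanced profiles).** *Let $0<\epsilon\le1$. Suppose that $\mathbf a$ is balanced and that $b_j\ge(h/r+\epsilon)\ell$ for all $j$. Put $\eta=\lfloor\epsilon^2\ell/(20h)\rfloor$. Then $\eta\le\sigma$, and every critical type has $\Theta>\eta$.*

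*Proof.* The hypothesis gives $\sigma\ge r\epsilon\ell\ge\eta$, and

$$
\frac{a_j}{m'}\le\frac1r,\qquad \frac{b_j}{m}\ge\frac1r+\frac\epsilon h . \tag{10}
$$

Suppose that a critical type has $\Theta\le\eta$. Some $z_i$ is positive, so $t'\ge1$ by (3).

If $t,t'<\epsilon\ell$, then $t'-t=(r-2h)\ell$ forces $r=2h$. In that case $\rho_j\ge2b_j-\ell\ge2\epsilon\ell$, so every $x_j<-\epsilon\ell$. This gives $\Theta>\epsilon\ell$, a contradiction. Thus $tt'\ge\epsilon\ell$. Also $tu\ge\ell/2$ and $t'u\ge\ell/2$. With $\delta=\epsilon/(10h)$, we therefore have $\eta\le\delta\min\{tt',tu,t'u\}$.

In the rest of the proof, all sums range over $L=\{j:x_j>0\}$. Let $P=\sum x_jz_j$, so that $P\ge tt'-\Theta\ge(1-\delta)tt'>0$. By (3),

$$
t'\sum x_jg_j\le(1+3\delta)uP,
\qquad
t\sum z_j(u-g_j)\le(1+3\delta)uP .
$$

Add $u\sum x_jg_j$ to the first inequality and $u\sum z_j(u-g_j)$ to the second. Since $z_j+g_j=a_j$ and $x_j+u-g_j=m-b_j$, we get

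$$
m'\sum x_jg_j\le u\sum x_ja_j+3\delta uP,
\qquad
m\sum z_j(u-g_j)\le u\sum z_j(m-b_j)+3\delta uP .
$$

Now use (10), together with $P\le m'\sum x_j$ and $P\le m\sum z_j$:

$$
\frac{\sum x_jg_j}{u\sum x_j}\le\frac1r+3\delta,
\qquad
\frac{\sum z_jg_j}{u\sum z_j}\ge\frac1r+\frac\epsilon h-3\delta . \tag{11}
$$

The profile is balanced, $x_j=t-b_j+g_j$, and $z_j=a_j-g_j$. Hence $g_i>g_j$ implies $x_i\ge x_j$ and $z_i\le z_j$. It follows that

$$
(g_i-g_j)(x_iz_j-x_jz_i)\ge0\qquad\text{for all } i,j\in L .
$$

Summing over $i,j$ shows that the first ratio in (11) is at least the second. This gives $\epsilon/h\le6\delta$, contrary to the choice of $\delta$. ∎

**Theorem 12 (Sufficient conditions for several failures).** *Under the hypotheses of Lemma 11,*

$$
\Pr\nolimits_{\mathcal C}[\mathbf a\text{ is not achievable}]
\le C\big(q^{-\Delta}+\ell^{d+1}q^{-\epsilon^2\ell/(20h)}\big).
$$

*Proof.* Combine Lemma 11 with (5). ∎

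**Remark 1.** Corollary 9(1) does not extend to arbitrary profiles when $h=2$. Take $k=5$, $d=6$, $\ell=10$, and $\mathbf a=(8,1,1,1,1,1)$. Then $\sigma=0$ and $\Delta=1$. If this profile is achievable, the image of $\ker M$ in $\mathbb F_q^{30}/\operatorname{col}(H_1)\cong\mathbb F_q^{20}$ lies in a $2$-dimensional subspace. The other five helper blocks are all rank deficient modulo that subspace. By (E1), (E3), and Lemma 2, this has probability $O(q^{36-5\cdot9})=O(q^{-9})$.

## 5 Repair Bandwidth

For an integer $0\le\beta\le d\ell$, let $\Delta_\beta$ and $\sigma_\beta$ be the slacks of a balanced profile with $b(\mathcal D)=\beta$. Balanced profiles maximize both slacks among profiles of that bandwidth. Also, $\Delta_\beta$ is strictly increasing in $\beta$, and $\sigma_\beta$ is nondecreasing.

### 5.1 Large sub-packetization over any field

Let $f(x)=x(h+1-x/d)$, which is increasing on $[0,d]$. The number $\tau$ from Result 2 is the solution of $f(\tau)=hk$ in this interval. It satisfies $hk/(h+1)<\tau<k$.

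**Theorem 13 (Bandwidth of almost all codes).** *Suppose that $k\ge h+2$ and $(h,k,d)\ne(1,3,4)$, and let $0<\delta\le1/2$. There are $\ell_0$ and $c>0$, depending only on $n$ and $\delta$, such that the following holds for every $q$ and every $\ell\ge\ell_0$. With probability at least $1-q^{-c\ell}$,*

$$
\lceil\tau\ell-\delta\rceil\ \le\ \beta(\mathcal C,\mathcal H,\mathcal D)\ \le\ \lceil\tau\ell+\delta\rceil
$$

*for all disjoint sets $\mathcal H,\mathcal D$ of sizes $h,d$.*

*Proof.* We have $\Delta=\sum_jb_j((h+1)\ell-b_j)-hk\ell^2$, and hence

$$
\Delta_\beta=\ell^2\big(f(\beta/\ell)-f(\tau)\big)+O(d).
$$

Let $\beta_-=\lceil\tau\ell-\delta\rceil-1$ and $\beta_+=\lceil\tau\ell+\delta\rceil$. Since $f'(\tau)>0$, for large $\ell$ we have $\Delta_{\beta_-}\le-c\ell$ and $\Delta_{\beta_+}\ge c\ell$.

If the optimal bandwidth is at most $\beta_-$, then some profile of bandwidth exactly $\beta_-$ is achievable. Write it as $\mathbf a^0+\mathbf w$, where $\mathbf a^0$ is a fixed balanced profile and $\sum_jw_j=0$. Its quadratic slack is

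$$
\Delta_{\beta_-}-\|\mathbf w\|^2-2\,\mathbf a^0\cdot\mathbf w\ \le\ \Delta_{\beta_-}-\sum_j(w_j^2-|w_j|).
$$

Summing the bound of Theorem 3 over $\mathbf w\in\mathbb Z^d$ gives probability at most $Cq^{\Delta_{\beta_-}}$.

For the upper bound, a direct calculation gives

$$
hk-f(dh/r)=\frac{h(r-h)}{r^2}\big((k-h-1)(r-1)-1\big),
$$

which is positive by hypothesis. Thus $\tau>dh/r$. For large $\ell$, a balanced profile of bandwidth $\beta_+$ satisfies the hypotheses of Theorem 12 with $\epsilon=(\tau/d-h/r)/2$. It is therefore achievable except with probability $C\ell^{d+1}q^{-c\ell}$.

Take a union bound over $\mathcal H$ and $\mathcal D$, and absorb the polynomial factor by decreasing $c$. ∎

In particular, if $\tau\ell$ is farther than $\delta$ from the nearest integer, almost every code has optimal bandwidth exactly $\lceil\tau\ell\rceil$. The proof also shows that $\tau\ell$ strictly exceeds the cut-set bound $dh\ell/r$.

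**Remark 2.** Neither bound in Theorem 13 holds for all codes. Codes meeting the cut-set bound violate the lower bound. For the upper bound, take $h=1$ and interleave $\ell$ copies of a Reed–Solomon code over $\mathbb F_q$. Up to scalars, the matrices $MH_j$ are values of an $\ell\times\ell$ polynomial matrix of degree at most $r-1$. Its determinant is nonzero and vanishes to order at least $a_j$ at the $j$-th evaluation point. Hence $a(\mathcal D)\le(r-1)\ell$, and the optimal bandwidth is $k\ell$.

### 5.2 Fixed sub-packetization over large fields

**Corollary 14 (Exact bandwidth for fixed $\ell$).** *Let $h=1$, fix $\ell$, and let $\beta^*$ be the least integer with $\Delta_{\beta^*}\ge0$ and $\sigma_{\beta^*}\ge0$. With probability $1-O_{n,\ell}(1/q)$, every instance with $d$ helpers has optimal bandwidth $\beta^*$ if $\Delta_{\beta^*}>0$, and $\beta^*$ or $\beta^*+1$ if $\Delta_{\beta^*}=0$.*

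*Proof.* Every profile of bandwidth below $\beta^*$ has a negative slack. Apply Corollary 9(1) to those profiles, and to a balanced profile of bandwidth $\beta^*$ or $\beta^*+1$. ∎

**Corollary 15 (Sub-packetization two).** *For all $n>k+1$, there is an $(n,k,2)$ MDS array code over a finite field in which every node can be repaired from any $d>k$ other nodes with bandwidth at most*

$$
\max\{4k-2d,\ \lceil4k/3\rceil\}.
$$

*Proof.* If $3d\le4k$, let $4(d-k)$ helpers send one symbol and let the others send two. Otherwise, use only $\lceil4k/3\rceil$ helpers, each sending one symbol. Both slacks are nonnegative in either case, so Theorem 10 applies. ∎

### 5.3 Numerical examples

Table 1 takes $h=1$ and $d=n-1$. The columns $d/r$ and $\tau$ give the cut-set bound and the limiting typical bandwidth, both divided by $\ell$.

| $(n,k)$ | $\beta^*$ for $\ell=2$ | $\beta^*$ for $\ell=4$ | $\beta^*$ for $\ell=8$ | $d/r$ | $\tau$ |
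|---|---|---|---|---|---|
| $(9,6)$ | $8^\dagger$ | $16^\dagger$ | $32^\dagger$ | $2.67$ | $4.00$ |
| $(12,8)$ | $11$ | $22$ | $43$ | $2.75$ | $5.26$ |
| $(14,10)$ | $14^\dagger$ | $28$ | $55$ | $3.25$ | $6.76$ |
| $(20,16)$ | $26^\dagger$ | $48$ | $92^\dagger$ | $4.75$ | $11.45$ |

*Table 1: Optimal bandwidth of almost all codes over large fields. A dagger marks $\Delta_{\beta^*}=0$. There a random code may need one more symbol, while the codes of Theorem 10 attain the listed value.*

For four parities and $\ell=2$, the construction benchmark in [ZLH26] is LESS, with bandwidth $k+\lceil n/3\rceil$. Corollary 15 gives a smaller bandwidth for every $k\le10$. For $(12,8,2)$, almost every code over a large field already needs only $11$ symbols, compared with $12$. This comparison concerns bandwidth alone. LESS also limits I/O and works over practical fields, which our results do not address.

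## 6 Conclusion

For fixed length and one failure, the rank profiles of almost all MDS array codes are described, up to the stated boundary margins, by the Singleton-type constraints and one quadratic inequality. For large $\ell$ and the parameters of Theorem 13, the optimal linear repair bandwidth is determined to within one symbol, independently of the field.

Three questions remain. The full profile region for several failures needs further inequalities, as Remark 1 shows. Our constants depend on $n$, so the results do not cover long codes over small fields. Finally, the proofs give no efficient way to find the repair matrices. It would be interesting to know whether a polynomial-time algorithm can approach the Johnson radius for a random code.
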